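# Beyond Worst Case Fields: A Harmonic Exponent for Flow Matching with a Fixed Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching controls a learned velocity field through its population loss $\eta$. For fields whose size and Jacobian grow at most linearly, the worst terminal Wasserstein error in dimension $d$ is known to be of order $\sqrt\eta\,[1+\log(1/\eta)]^{(d+4)/4}$. The fields that attain this rate become more intricate as the loss decreases, whereas a sampler is trained within one architecture. We determine the worst case when the architecture is fixed and its weights are free. The exponent $(d+4)/4$ becomes $(1+H_{d+1})/2$, where $H_n$ is the $n$th harmonic number. It therefore grows like $\frac12\log d$. The upper bound holds for every Lipschitz population field and every architecture built from standard activations, attention, and normalization. One tanh architecture of bounded depth and width $O(d^2)$ attains it on a Gaussian path. A uniform Lipschitz constant $\Lambda$ enters through the sharp power $\Lambda^{H_{d+1}-1}$, and a state weight of degree $2+2H_{d+1}$ removes the logarithm. For $d\ge2$, the smallest ReLU networks that recover the unrestricted rate have $\Theta(\log\log(1/\eta))$ units.

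## 1 Introduction

A flow matching model fits a network $v$ to the population velocity $u$ of a probability path $(\mu_t)$ (Lipman et al., 2023; Albergo & Vanden-Eijnden, 2023). It generates samples by solving

$$\dot X_t=v(t,X_t),\qquad X_0\sim\gamma:=\mathcal N(0,\mathrm I_d).$$

Training controls the population loss $\eta=\int_0^1\mathbb E_{\mu_t}\|v_t-u_t\|^2dt$, and the goal is to bring the law $\widehat\mu_v$ of $X_1$ close to $\mu_1$. If $v$ is $\Lambda$-Lipschitz in the state, then $W_2(\widehat\mu_v,\mu_1)\le e^\Lambda\sqrt\eta$ (Benton et al., 2024, Theorem 1). Anonymous (2026, Theorem 3) allows both $v$ and its Jacobian to grow linearly. For a Lipschitz population field, that paper finds the sharp worst case rate

$$\sqrt\eta\,[1+\log(1/\eta)]^{(d+4)/4}.\tag{1}$$

The lower bound in Equation 1 gathers mass with a dyadic family of bumps, and the number of bumps diverges as $\eta\to0$. The same paper gives a network with two tanh units whose error has exponent $1/4$. The gap between these examples suggests our first question: *What does population loss guarantee if the architecture is fixed and only its weights vary?*

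A fixed network can create features at arbitrarily fine scales, but it cannot create many of them at once. We show that this restriction changes the sharp rate to

$$\sqrt\eta\,[1+\log(1/\eta)]^{1+h_d/2},\qquad h_d:=\frac12+\frac13+\cdots+\frac1{d+1}=H_{d+1}-1.\tag{2}$$

The two rates agree for $d=1$ and differ in every higher dimension. This leads to a second question: *How fast must a network grow to recover the unrestricted rate?*

**Contributions.** Theorem 1 bounds displacement by local velocity energy for fields of bounded topological complexity. Theorem 2 derives the upper bound in Equation 2, with explicit dependence on complexity, Jacobian growth, and state weights. Theorem 3 attains the rate within one tanh architecture. Theorem 4 answers the second question for ReLU networks. Appendix A discusses earlier work, and Appendices B–D contain the proofs.

## 2 Error Bounds for Fields of Bounded Complexity

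Let $u,v:[0,1]\times\mathbb R^d\to\mathbb R^d$ be continuous and locally Lipschitz in the state. For $K,\Lambda>0$ and $L,\beta\ge0$, assume

$$\|u_t(0)\|+\|D_xu_t(x)\|_{\rm op}\le L,\tag{3}$$

$$\|v_t(x)\|\le K(1+\|x\|),\qquad \|D_xv_t(x)\|_{\rm op}\le\Lambda(1+\|x\|)^\beta,\tag{4}$$

for every $t$ and almost every $x$. The setting of Equation 1 corresponds to $\beta=1$. Write $\Phi_t$ and $X_t$ for the flows of $u$ and $v$, and let $\mu_t=(\Phi_t)_\#\gamma$.

### 2.1 Spatial Complexity of a Network

We use only one property of an architecture.

**Definition 1 (Spatial complexity).** *A map $g:\mathbb R^d\to\mathbb R^d$ has complexity at most $B\ge1$ if*

$$\{x\in Q:\ \|g(x+\xi)-g(x)\|_\infty\ge s\}$$

*has at most $B$ connected components for every $\xi\in\mathbb R^d$, every $s>0$, and every box $Q$. A box is a product of compact intervals, which may be points. A field $v$ has complexity at most $B$ if every $v_t$ does.*

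An architecture is a map $(\theta,x)\mapsto g_\theta(x)$ with finitely many real parameters. We call it *definable* if its graph is definable in an o-minimal expansion of the real field. This includes all finite compositions of arithmetic operations, roots, maxima, exponentials, logarithms, and the Gaussian distribution function (Wilkie, 1996; Speissegger, 1999). It therefore covers ReLU, tanh, SiLU, GELU, softmax attention, and layer normalization.

A field belongs to the architecture if $v_t=g_{\theta(t)}$ for some parameters $\theta(t)$. Time inputs and arbitrary time embeddings are special cases.

**Proposition 1 (Complexity of an architecture).** *Every definable architecture has a finite complexity bound that is independent of its parameters. A feedforward ReLU network with $n$ hidden units, with skip connections allowed, has complexity at most $2d\,4^n$.*

The proof is in Appendix B.1. We impose no complexity condition on the population field.

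### 2.2 From Local Energy to Displacement

Let $Q(z,r)=z+[-r,r]^d$, and define the largest separation of the two paths by

$$\Delta(z):=\max_{0\le t\le1}\|X_t(z)-\Phi_t(z)\|.$$

**Theorem 1 (Local energy bound).** *Assume Equations 3 and 4, and let $v$ have complexity at most $B$. There are constants $M,C$, depending only on $d$ and $L$, with the following property. Let $z_0\in\mathbb R^d$, $\ell>0$, and $\lambda\ge1$. If each $v_t$ is $\lambda$-Lipschitz on $\Omega_t=Q(\Phi_t(z_0),M\ell)$, then*

$$\int_{Q(z_0,\ell)}\min\{\Delta(z),\ell\}^2\,dz\le C(B\lambda)^{2h_d}\int_0^1\!\!\int_{\Omega_t}\|v_t-u_t\|^2\,dx\,dt.\tag{5}$$

Appendix B.2 gives the proof, which rests on the following tradeoff. A residual of size $s$ on a set of codimension $k$ persists on a neighborhood of thickness about $s/\lambda$. Its energy thus carries a factor $\lambda^{-k}$, and high codimension is cheap. A field of bounded complexity can place only boundedly many such sets in a cube, so they meet few trajectories. Balancing these effects links codimensions $j$ and $j+1$ at two scales with ratio $(B\lambda)^{1/(j+2)}$. The product of these ratios produces the harmonic sum.

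## 3 What Population Loss Guarantees for a Fixed Architecture

For $a\ge0$, let

$$\eta_a(v)=\int_0^1\mathbb E_{X\sim\mu_t}(1+\|X\|)^a\|v_t(X)-u_t(X)\|^2\,dt,$$

so that $\eta_0=\eta$. Write $r_+=\max\{r,0\}$.

**Theorem 2 (Upper bound).** *Assume Equations 3 and 4 with $\Lambda\ge1$, and let $v$ have complexity at most $B$. If $0<\eta_a\le1$, then*

$$W_2(\widehat\mu_v,\mu_1)\le C\,(B\Lambda)^{h_d}\sqrt{\eta_a}\,[1+\log(1/\eta_a)]^{(4+2\beta h_d-a)_+/4},\tag{6}$$

*where $C$ depends only on $d,K,L,\beta,a$.*

For the lower bound, we use the path $\cos(\pi t/2)Z_0+\sin(\pi t/2)Z_1$ with independent $Z_0,Z_1\sim\gamma$. It has $u=0$ and $\mu_t=\gamma$. This is also the path of the two unit example in Anonymous (2026, Proposition 6).

**Theorem 3 (Sharpness within one architecture).** *For every $d$, there is a fully connected tanh architecture with input $(t,x)$, depth bounded by an absolute constant, and width $O(d^2)$ with the following property. Let $u=0$, and fix $K,\Lambda,\beta>0$ and $a\ge0$. For every sufficiently small $\varepsilon>0$, some choice of weights gives a field satisfying Equation 4 and*

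$$\eta_a(v)\le\varepsilon,\qquad W_2(\widehat\mu_v,\gamma)\ge c\sqrt\varepsilon\,[1+\log(1/\varepsilon)]^{(4+2\beta h_d-a)_+/4}.\tag{7}$$

*This field also satisfies $\|D_xv\|_{\rm op}\le C[\log(1/\varepsilon)]^{\beta/2}$ everywhere. The positive constants $c,C$ do not depend on $\varepsilon$.*

Appendices B.3 and C prove the two theorems. Taking $\beta=1$ and $a=0$ gives Equation 2. Table 1 compares the exponents.

**Table 1:** Sharp exponents of $1+\log(1/\eta)$ under linear growth. The first row is due to Anonymous (2026). The last column is the least degree of a state weight that removes the logarithm.

| Learned fields | Exponent | $d=1$ | $d=2$ | $d=64$ | $d=3072$ | Weight degree |
|---|---|---|---|---|---|---|
| Unrestricted | $(d+4)/4$ | $5/4$ | $3/2$ | $17$ | $769$ | $d+4$ |
| Fixed architecture | $1+h_d/2$ | $5/4$ | $17/12$ | $2.88$ | $4.80$ | $4+2h_d$ |

**The extremal network.** The construction flattens a box with sides $\rho_1<\cdots<\rho_d=1$, one coordinate at a time. At stage $k$, a plate of codimension $k$ sweeps along the $k$th side. With Lipschitz constant $\lambda$, this costs about

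$$\rho_k^2\,(\rho_k/\lambda)^k\prod_{i>k}\rho_i.$$

The stages have equal cost when $\rho_k=\lambda^{-1/(k+2)}\rho_{k+1}$. The ratio of gathered volume to cost is then $\lambda^{2h_d}$. We shrink the box by a factor $R$, place it at distance $R$ from the origin, and move the gathered mass a distance of order $R$. The ratio of squared error to loss becomes $R^4\lambda^{2h_d}$, with $\lambda\asymp R^\beta$ and $R^2\asymp\log(1/\eta)$.

**Uniform Lipschitz bounds.** For $\beta=a=0$, Theorem 2 gives

$$W_2(\widehat\mu_v,\mu_1)\le C(B\Lambda)^{h_d}\sqrt\eta\,[1+\log(1/\eta)].$$

The power $\Lambda^{h_d}$ replaces the Grönwall factor $e^\Lambda$. For comparison, the Jacobian constant enters the $W_2$ bound of Anonymous (2026, Lemma 1) with power $d/2$.

Neither the power of $\Lambda$ nor that of the logarithm can be lowered. Suppose a bound $C\Lambda^p\sqrt\eta\,[1+\log(1/\eta)]^{p'}$ holds for the architecture of Theorem 3, with $K$ fixed. That theorem forces $\beta p+2p'\ge\beta h_d+2$ for every $\beta>0$. Hence $p\ge h_d$ and $p'\ge1$.

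**Scope of the bounds.** The constants $C$ and $B$ can be very large, so Table 1 compares rates rather than numerical guarantees. We do not claim that the power of $B$ is optimal. The lower bound concerns one population path. It cannot hold for every path, since a fixed architecture cannot approximate every population field. Theorem 2 applies at whatever loss $\eta_a\le1$ the architecture achieves. All results concern the exact ODE flow.

## 4 Network Size and the Unrestricted Rate

The dependence on $B$ in Theorem 2 also constrains networks that grow as the loss decreases.

**Theorem 4 (Size of a worst case ReLU network).** *Let $d\ge2$, $u=0$, and $\beta=1$, and fix $K,\Lambda>0$. Consider feedforward ReLU networks with input $(t,x)$, with skip connections allowed, that satisfy Equation 4 and*

$$\eta(v)\le\varepsilon,\qquad W_2(\widehat\mu_v,\gamma)\ge c_0\sqrt\varepsilon\,[1+\log(1/\varepsilon)]^{(d+4)/4}.$$

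*For every sufficiently small fixed $c_0>0$, the least number of hidden units in such a network is $\Theta(\log\log(1/\varepsilon))$ as $\varepsilon\to0$.*

Appendix D gives the proof. Necessity follows from Theorem 2 and Proposition 1. For sufficiency, composed tent maps generate all the dyadic gathering scales with a bounded number of units per scale and coordinate.

## 5 Conclusion

The exponent $(d+4)/4$ requires a field that acts on many separate regions at once. A fixed architecture cannot do this, whatever its weights. Its worst case instead gathers mass one coordinate at a time, and each codimension contributes one term of a harmonic sum. The same sum determines the dependence on a uniform Lipschitz constant and the state weight needed for a square root bound. For ReLU networks, the unrestricted rate returns at size $\Theta(\log\log(1/\eta))$.

## References

M. S. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. *ICLR*, 2023.

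Anonymous. Beyond uniform Lipschitzness: Pathwise Jacobian stability for flow matching samplers. Submitted to ICLR 2027, 2026.

J. Benton, G. Deligiannidis, and A. Doucet. Error bounds for flow matching methods. *TMLR*, 2024.

R. Cont. Mimicking diffusion processes with differential equations. arXiv:2607.25685, 2026.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

O. Friedland and Y. Yomdin. Vitushkin-type theorems. arXiv:1302.5373, 2013.

Y. He, Q. Yin, Y. Cao, J. Fan, and H. Liu. A theory on flow matching with neural networks. arXiv:2606.10089, 2026.

R. L. Jerrard and C. Maor. Vanishing geodesic distance for right-invariant Sobolev metrics on diffeomorphism groups. *Annals of Global Analysis and Geometry*, 55:631–656, 2019.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

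A. Macintyre and E. D. Sontag. Finiteness results for sigmoidal "neural" networks. *STOC*, 1993.

P. W. Michor and D. Mumford. Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms. *Documenta Mathematica*, 10:217–245, 2005.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8:143–195, 1999.

P. Speissegger. The Pfaffian closure of an o-minimal structure. *Journal für die reine und angewandte Mathematik*, 508:189–211, 1999.

A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9:1051–1094, 1996.

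Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

Y. Zhou. Score accuracy along the forward diffusion does not certify numerical stability in diffusion sampling. arXiv:2607.08757, 2026.

## A Prior Work on Loss Guarantees and Tame Geometry

**From population loss to terminal error.** The closest work is Anonymous (2026), which proves Equation 1 and its weighted version. We take three ideas from it: localization at scale $1/R$ in the Gaussian tail, gathering mass before accelerating it outward, and the dyadic gathering used in Appendix D. Cheap transport by compression goes back to Michor & Mumford (2005) and Jerrard & Maor (2019). Other analyses assume Lipschitz regularity of the learned field (Albergo & Vanden-Eijnden, 2023; Benton et al., 2024; Stéphanovitch, 2026), or Sobolev and divergence bounds (Cont, 2026).

**Results for network classes.** He et al. (2026) obtain $W_1$ guarantees for two-layer ReLU networks by converting average error to uniform error, which loses a dimension dependent power. Zhou (2026) shows that discretized samplers can diverge in Wasserstein distance within one architecture while the loss tends to zero. Those networks have no common linear growth bound. Neither work determines the rate for a fixed architecture under Equation 4.

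**Covering bounds and network constructions.** Lemma 1 is a version of the classical grid argument of Vitushkin and Ivanov (Yomdin & Comte, 2004; Friedland & Yomdin, 2013). Macintyre & Sontag (1993) used o-minimality to prove finiteness results for networks. Approximating products by finite differences of an activation is standard (Pinkus, 1999), and the tent map construction follows Telgarsky (2016). The new steps here are the recursion over codimensions in Theorem 1 and the matching anisotropic box.

## B Proofs for the Upper Bound

In this appendix, $|\cdot|$ is the maximum norm and $T^w=T+[-w,w]^d$. A set is *$r$-separated* if its pairwise distances in this norm exceed $r$.

### B.1 Complexity and Covering Numbers

*Proof of Proposition 1.* For a definable architecture, the sets in Definition 1 are fibers of one definable set. The parameters are $\theta,\xi,s$ and the endpoints of $Q$. In an o-minimal structure, the fibers of a definable set have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3).

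For a ReLU network, fix the signs of the $n$ preactivations at both $x$ and $x+\xi$. The corresponding weak inequalities define a convex subset of $Q$ on which $g(x+\xi)-g(x)$ is affine. Each of the $2d$ conditions $\pm[g_i(x+\xi)-g_i(x)]\ge s$ cuts out a convex subset of it. The set in Definition 1 is thus a union of at most $2d\,4^n$ convex sets. □

**Lemma 1 (Counting by codimension).** *Let $T$ be a compact subset of a cube of side $\rho$. Suppose its intersection with every box has at most $B$ components. For all $r,w>0$, every $r$-separated subset of $T$ has cardinality at most*

$$C_dB\sum_{k=0}^d\min\{(\rho/r)^{d-k},\ r^{-d}(r/w)^k\operatorname{vol}(T^w)\}.$$

*Proof.* Take a grid of closed cubes of side $r$ with a uniform random shift. Each cube contains at most one of the separated points.

If a cube meets $T$, choose a face $F$ of least dimension that meets $T$, allowing the cube itself. Then $T$ misses the relative boundary of $F$. Hence $T\cap F$ is open and closed in $T\cap\operatorname{aff}F$ and contains a component of that set. Distinct faces have disjoint relative interiors, and each face belongs to at most $2^d$ cubes. The number of cubes meeting $T$ is therefore at most $2^dB$ times the number of grid flats meeting $T$.

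For $I\subset\{1,\dots,d\}$, consider the grid flats that fix the coordinates in $I$. The expected number meeting $T$ is $r^{-|I|}\operatorname{vol}(\pi_IT)$, where $\pi_I$ is the coordinate projection and a point has zero dimensional volume one. Put $k=d-|I|$. Then $\operatorname{vol}(\pi_IT)\le\rho^{d-k}$, and Fubini's theorem gives $(2w)^k\operatorname{vol}(\pi_IT)\le\operatorname{vol}(T^w)$. Sum over $I$. □

### B.2 Proof of Theorem 1

By equivalence of norms, we may use the maximum norm in $\Delta$, in the residual, and in the Lipschitz bound on $v$. Set

$$L'=1+\sqrt dL,\qquad A=e^{L'},\qquad M=A+4,\qquad f_t=|v_t-u_t|.$$

Then $u_t$ is $L'$-Lipschitz, and $\Phi_t$ and its inverse are $A$-Lipschitz. Constants in this proof depend only on $d,L$. Define

$$m_t(s)=\operatorname{vol}\{x\in\Omega_t:f_t(x)\ge s/8\},\qquad \mathcal E(r)=r\int_0^1\!\!\int_{r/(2A)}^\infty m_t(s)\,ds\,dt.$$

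Tonelli's theorem and the layer cake formula give

$$\int_0^\infty\mathcal E(r)\frac{dr}r=2A\int_0^1\!\!\int_0^\infty s\,m_t(s)\,ds\,dt=64A\int_0^1\!\!\int_{\Omega_t}f_t^2\,dx\,dt.\tag{8}$$

Fix $0<b\le\ell$ and let $E_b=\{z\in Q(z_0,\ell):\Delta(z)\ge b\}$. Let $N(r)$ be the largest cardinality of an $r$-separated subset of $E_b$. The cubes of radius $r$ centered at such a subset cover $E_b$.

**Escaping paths meet a large residual.** Fix $0<r\le\rho\le b$ and $r$-separated points $z_1,\dots,z_{N(r)}$ in $E_b$. Apply Grönwall's inequality, with the Lipschitz constant of $u$, until $|X_t(z_i)-\Phi_t(z_i)|$ first equals $r$. This gives

$$\int_0^1\max_{Q(\Phi_t(z_i),r)}f_t\,dt\ge r/A.$$

Let $n_t(s)$ count the indices for which this maximum is at least $s$. Summing over $i$ and removing the levels below $r/(2A)$ yields

$$N(r)\le\frac{2A}r\int_0^1\!\!\int_{r/(2A)}^\infty n_t(s)\,ds\,dt.\tag{9}$$

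**Counting at one time.** We claim that, for $s\ge r/(2A)$,

$$n_t(s)\le CBr^{-d}m_t(s)+CB\sum_{k=0}^d\min\Big\{N(\rho)\Big(\frac\rho r\Big)^{d-k},\ r^{-d}\Big(\frac{\lambda r}s\Big)^km_t(s)\Big\}.\tag{10}$$

For each counted index, choose $x_i\in Q(\Phi_t(z_i),r)$ with $f_t(x_i)\ge s$. The centers $\Phi_t(z_i)$ are $r/A$-separated, so any cube of radius $r$ contains $x_i$ for at most $C$ indices. Greedy selection gives an $r$-separated set $\mathcal X$ of at least $n_t(s)/C$ of these points. All points used below lie within $A\ell+4\rho\le M\ell$ of $\Phi_t(z_0)$, and hence in $\Omega_t$.

We first remove the population field, whose complexity is unknown. Put $\epsilon=r/(16AL')$. The cubes $Q(x,\epsilon)$, $x\in\mathcal X$, are disjoint. Averaging over $\xi\in Q(0,\epsilon)$ gives a shift with

$$\#\{x\in\mathcal X:f_t(x+\xi)\ge s/8\}\le(2\epsilon)^{-d}m_t(s).$$

The first term of Equation 10 accounts for these points. Since $L'|\xi|\le s/8$, every other point of $\mathcal X$ satisfies $|v_t(x+\xi)-v_t(x)|\ge s/2$.

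The set $\mathcal X$ lies in $N(\rho)$ cubes of radius $A\rho+r$. It therefore meets at most $CN(\rho)$ cubes $P$ of a fixed grid of side $\rho$. For each of them, let

$$T_P=\{x\in P:|v_t(x+\xi)-v_t(x)|\ge s/2\},\qquad w=\min\{r,s/(16\lambda)\}.$$

Every $y\in T_P^w$ satisfies

$$f_t(y)+f_t(y+\xi)\ge s/2-2\lambda w-L'|\xi|\ge s/4.$$

Thus $f_t\ge s/8$ at $y$ or at $y+\xi$. The sets $T_P^w$ have bounded overlap because $w\le\rho$. Consequently, $\sum_P\operatorname{vol}(T_P^w)\le Cm_t(s)$.

Definition 1 allows us to apply Lemma 1 to each $T_P$. Sum over $P$ and use $(r/w)^k\le1+(16\lambda r/s)^k$. This proves Equation 10.

**Comparing two scales.** Fix $j\in\{1,\dots,d\}$ and insert Equation 10 into Equation 9. For $k\le j$, use the second entry of the minimum and $\lambda r/s\le2A\lambda$. These terms, together with the first term of Equation 10, contribute at most $CB\lambda^jr^{-d-2}\mathcal E(r)$.

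For $k\ge j$, put $\nu_{jk}=\lambda^{(k-j)/(k+1)}$. When $k>j$, split the integral at $s=\nu_{jk}r/(2A)$. Below this level, the first entry of the minimum contributes at most $CBN(\rho)(\rho/r)^{d-k}\nu_{jk}$. Above it, the second entry contributes at most

$$CB\lambda^k\nu_{jk}^{-k-1}r^{-d-2}\mathcal E(\nu_{jk}r)=CB\lambda^jr^{-d-2}\mathcal E(\nu_{jk}r).$$

Altogether,

$$N(r)\le CB\lambda^jr^{-d-2}\sum_{k=j}^d\mathcal E(\nu_{jk}r)+CBN(\rho)\sum_{k=j+1}^d(\rho/r)^{d-k}\nu_{jk}.\tag{11}$$

**Iterating over codimensions.** Define

$$r_d=b,\qquad r_j=(B\lambda)^{-1/(j+2)}r_{j+1}\quad(1\le j<d),\qquad Y_j=\lambda^{-j}r_j^{d+2}N(r_j).$$

For $j=d$, take $r=\rho=b$, so that the last sum in Equation 11 is empty. For $j<d$, take $r=r_j$ and $\rho=r_{j+1}$. If $k>j$, then $k+1\ge j+2$ and hence $\nu_{jk}\le(\rho/r)^{k-j}$. The last term of Equation 11 is then at most $CB(\rho/r)^{d-j}N(\rho)$. Our choice of scales gives

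$$\lambda^{-j}r^{d+2}\,B(\rho/r)^{d-j}N(\rho)=B\lambda\,(r/\rho)^{j+2}\,Y_{j+1}=Y_{j+1}.$$

With $Y_{d+1}=0$, we obtain

$$Y_j\le CB\sum_{k=j}^d\mathcal E(\nu_{jk}r_j)+CY_{j+1}\qquad(1\le j\le d).$$

Since $b/r_1=(B\lambda)^{h_d-1/2}$, iteration yields

$$b^2\operatorname{vol}(E_b)\le b^2(2r_1)^dN(r_1)=2^d(b/r_1)^2\lambda Y_1\le C(B\lambda)^{2h_d}\sum_{1\le j\le k\le d}\mathcal E(\nu_{jk}r_j).$$

Each ratio $\nu_{jk}r_j/b$ is independent of $b$. Integrate against $2\,db/b$ on $(0,\ell]$. The left side becomes the left side of Equation 5, and Equation 8 bounds the right side. □

### B.3 Proof of Theorem 2

Linear growth gives $1+\|\Phi_t(z)\|\asymp1+\|z\|$ and $\Delta(z)\le C(1+\|z\|)$.

For each $n\in\mathbb Z^d$, divide $n+[0,1]^d$ into equal cubes of side $1/\lceil1+\|n\|\rceil$. Write a resulting tile as $Q(z_0,\ell)$ and put $\varrho=1+\|z_0\|$, so that $\ell\asymp1/\varrho$. Nearby tiles have comparable sizes, so the enlarged tiles $Q(z_0,AM\ell)$ have bounded overlap. On an enlarged tile, $1+\|z\|\asymp\varrho$, and the Gaussian density is comparable to its value at $z_0$.

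Apply Theorem 1 with $\lambda=C\Lambda\varrho^\beta$. On the tile, $\Delta\le C\varrho^2\min\{\Delta,\ell\}$. Moreover, $\Phi_t^{-1}(\Omega_t)\subset Q(z_0,AM\ell)$, and $\Phi_t$ increases volume by at most $A^d$. Changing variables gives

$$\int_{Q(z_0,\ell)}\Delta^2d\gamma\le C(B\Lambda)^{2h_d}\varrho^{4+2\beta h_d-a}\int_0^1\!\!\int_{Q(z_0,AM\ell)}(1+\|\Phi_t\|)^a\|(v_t-u_t)\circ\Phi_t\|^2\,d\gamma\,dt.$$

Sum over the tiles meeting $\{\|z\|\le R\}$. Outside this ball, use $\mathbb E[(1+\|Z\|)^2\mathbf 1_{\{\|Z\|>R\}}]\le Ce^{-R^2/4}$ for $Z\sim\gamma$. Coupling the flows through their initial state gives

$$W_2^2(\widehat\mu_v,\mu_1)\le\mathbb E\Delta(Z)^2\le C(B\Lambda)^{2h_d}(1+R)^{(4+2\beta h_d-a)_+}\eta_a+Ce^{-R^2/4}.$$

Take $R=2\sqrt{\log(1/\eta_a)}$. □

## C Proofs for the Lower Bound

Throughout, $u=0$. We first build a field from finitely many time stages and then approximate it within one architecture. The next lemma justifies the approximations.

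**Lemma 2 (Stability).** *Let $v_n$ satisfy Equation 4 with common constants. Suppose that, for almost every $t$, $v_n(t,x)\to v(t,x)$ for every $x$. Then $\eta_a(v_n)\to\eta_a(v)$ and $W_2(\widehat\mu_{v_n},\widehat\mu_v)\to0$.*

*Proof.* The limit inherits the growth and local Lipschitz bounds, so it has a unique flow $X_t$. The losses converge by dominated convergence. For fixed $z$, all trajectories remain in one ball. Grönwall's inequality bounds their terminal difference by $C_z\int_0^1\|(v_n-v)(t,X_t(z))\|\,dt$, which tends to zero. This difference is also at most $C(1+\|z\|)$, so it tends to zero in $L^2(\gamma)$. □

### C.1 Escape Through the Gaussian Tail

Fix a small $\kappa\in(0,1]$, to be chosen in terms of $d,K,\Lambda,\beta$. Constants $c,C$ may depend on these quantities and on $a$, while $C_d$ depends only on $d$. For large $R$, set

$$y=R(x-Re_1),\qquad\lambda=\kappa R^\beta,\qquad q=\lceil2(d+4+\beta d)\log R\rceil,\qquad\omega=(2\pi)^{-d/2}e^{-R^2/2}R^{-d}.$$

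We may assume $q\ge4$ and $q^2\le\min\{\lambda,\kappa R^2\}$. In the new coordinates,

$$\gamma(dx)=\omega\,e^{-y_1-\|y\|^2/(2R^2)}\,dy.\tag{12}$$

The *cost* of a field $b(t,y)$ is $\iint\|b\|^2e^{-y_1}dy\,dt$.

**Lemma 3 (From gathered volume to terminal error).** *Let $b$ be defined for $t\in[0,T]$, where $T\le C_d$. Suppose it is piecewise continuous in $t$, Lipschitz in $y$, supported in $\{\|y\|\le R\}$, and has cost at most $C\lambda^{-d}$. Suppose its flow carries a Borel set $S\subset[-1,1]^d$ with $\operatorname{vol}(S)\ge\lambda^{-d}$ into $\{y_1\ge q-1\}$. On $(T,T+1]$, extend it by $e_1(G_*)_+$, where*

$$G_*(y)=\min\{\lambda(y_1-q/2),\ \kappa R^2\}.$$

*Define*

$$v(t,x)=\frac{T+1}R\,b\big((T+1)t,\ R(x-Re_1)\big).\tag{13}$$

*Then, for large $R$,*

$$\eta_a(v)\le C_1\omega R^{a-2}\lambda^{-d},\qquad W_2^2(\widehat\mu_v,\gamma)\ge c\,\omega R^2\operatorname{vol}(S),\tag{14}$$

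*with $C_1,c$ independent of $R$.*

*Proof.* Before the last stage, the support lies in $\{\|x\|\le R+1\}$, and Equation 12 gives the loss bound. During the last stage, $\|v\|\le CR$ and the support lies in $\{x_1\ge R+q/(2R)\}$. Its loss is at most $CR^{2+a}e^{-R^2/2-q/2}$. By the choice of $q$, this is at most $C\omega R^{a-2}\lambda^{-d}$.

A trajectory from $S$ enters the last stage with $y_1-q/2\ge1$. This difference grows exponentially at rate $\lambda$ until the speed equals $\kappa R^2$. For large $R$, this takes time at most $1/2$. The trajectory therefore ends with $x_1\ge(1+\kappa/2)R$.

These trajectories have Gaussian mass $m\ge c\,\omega\operatorname{vol}(S)$. For large $R$, we have $\gamma\{x_1>(1+\kappa/4)R\}\le m/2$. Every coupling must then move mass at least $m/2$ by at least $\kappa R/4$. □

### C.2 Gathering and Acceleration

Each stage has unit length, local time $s\in[0,1]$, and a field parallel to one coordinate axis. On each line in that direction, solutions of the scalar ODE cannot cross. Write $\operatorname{dist}_1$ for distance in the $\ell^1$ norm.

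**Gathering.** Set $\rho_d=1$, $\rho_k=\lambda^{-1/(k+2)}\rho_{k+1}$ for $k<d$, and $w_k=\rho_k/\lambda$. Downward induction gives

$$\rho_k^2\,w_k^k\prod_{i>k}\rho_i=\lambda^{-d}\qquad(1\le k\le d).\tag{15}$$

Indeed, the ratio of the expressions at $k$ and $k+1$ is $\lambda(\rho_k/\rho_{k+1})^{k+2}=1$. For $0\le k\le d$, let

$$S_k=\prod_{i\le k}[0,w_i]\times\prod_{i>k}[-\rho_i,0].$$

Since $\rho_1=\lambda^{1/2-h_d}$, Equation 15 at $k=1$ gives

$$\operatorname{vol}(S_0)=\lambda^{1-d}\rho_1^{-2}=\lambda^{2h_d-d}.\tag{16}$$

Stage $k\le d$ uses the field $e_k(G_k)_+$, where

$$G_k=\rho_k-\lambda\operatorname{dist}_1(y,\Pi_k(s)),\qquad\Pi_k(s)=\prod_{i<k}[0,w_i]\times\{-\rho_k(1-s)\}\times\prod_{i>k}[-\rho_i,0].$$

On every line through $S_{k-1}$ in direction $e_k$, both $y_k=-\rho_k(1-s)$ and $y_k=w_k$ are solutions. The stage therefore carries $S_{k-1}$ into $S_k$.

We have $w_i\le w_k$ for $i<k$ and $w_k\le\rho_i$ for $i>k$. At each time, the support lies in $[-2,2]^d$ and has volume at most $3^dw_k^k\prod_{i>k}\rho_i$. The speed is at most $\rho_k$. By Equation 15, the cost is at most $C_d\lambda^{-d}$.

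**Acceleration.** The gathered mass now lies in $[0,1/\lambda]^d$. Put

$$\alpha(y)=\min\{1+(y_1)_+,\ q\},\qquad U=[0,q]\times[0,1/\lambda]^{d-1}.$$

Stage $d+1$ uses $e_1(G_{d+1})_+$, where

$$G_{d+1}=\alpha^2-\lambda\,|(1-s)\alpha^2-\alpha|-\lambda\operatorname{dist}_1(y,U).$$

On each line through the gathered mass, $y_1=s/(1-s)$ is a solution for $s\le1-1/q$. Along this curve, $\alpha=1/(1-s)$ and $G_{d+1}=\alpha^2=\dot y_1$. The gathered points start at or ahead of the curve and never move backward. They therefore end in $\{y_1\ge q-1\}$.

Where the field is nonzero,

$$|1-s-1/\alpha|<1/\lambda,\qquad\operatorname{dist}_1(y,U)<\alpha^2/\lambda\le1.$$

For fixed $y_1$, the active times have measure at most $2/\lambda$, and the transverse volume is at most $(3\alpha^2/\lambda)^{d-1}$. The squared speed is at most $\alpha^4$. Hence the cost is at most

$$C_d\lambda^{-d}\int_{-1}^\infty(2+y_1)^{2d+2}e^{-y_1}\,dy_1\le C_d\lambda^{-d}.$$

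Lemma 3 applies with $T=d+1$ and $S=S_0$. Write $G_{d+2}=G_*$, and denote the resulting field by $v^R$.

### C.3 Realization by One Tanh Architecture

**Smoothing.** Fix $R$ and let $\sigma_n(r)=r(1+\tanh nr)/2$. Then $\sigma_n\to r_+$ uniformly and $|\sigma_n'|\le2$. Both $\sigma_n$ and $\sigma_n'$ tend to zero uniformly on $(-\infty,-1/2]$.

Extend each formula $G_j$ to $t\in[0,d+2]$ by setting $s=t-j+1$. Express its minima, absolute values, and distances to intervals through positive parts. Replace these by $\sigma_n$ to obtain $\alpha_n$ and $G_{j,n}$. The only products involve $1-s$ and the bounded function $\alpha_n$, so $G_{j,n}\to G_j$ uniformly. Define

$$b_n(t,y)=\sum_{j=1}^{d+2}\frac{\tanh n(t-j+1)-\tanh n(t-j)}2\ \sigma_n(G_{j,n}(t,y))\,e_{k(j)},$$

where $e_{k(j)}$ is the direction of stage $j$. Let $v_n$ be the field obtained from $b_n$ by Equation 13. It converges pointwise to $v^R$ outside finitely many times.

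**Growth bounds.** For large $R$, every $G_j$ is at most $\kappa R^2$. On $\{\|x\|\le R/2\}$, we have $y_1\le-R^2/2$, and every $G_j$ is less than $-1$. For large $n$, the chain rule gives

$$\|\nabla_yG_{j,n}\|\le C_d\lambda\quad(j\ne d+1),\qquad\|\nabla_yG_{d+1,n}\|\le C_d\lambda\,(1+|(1-s)\alpha_n|).$$

These gradients are bounded uniformly in $n$. Thus $\sigma_n(G_{j,n})$ and its gradient tend to zero uniformly on $\{G_j<-1\}$. On $\{G_{d+1}\ge-1\}$, we have

$$\lambda\alpha\,|(1-s)\alpha-1|\le\alpha^2+1\le2\lambda,$$

and hence $|(1-s)\alpha|\le3$. It follows that, for large $n$,

$$\|v_n\|\le C_d\kappa R,\qquad\|D_xv_n\|_{\rm op}\le C_d\kappa R^\beta\tag{17}$$

everywhere. Both quantities tend to zero uniformly on $\{\|x\|\le R/2\}$. Choose $\kappa$ so that $2^{1+\beta}C_d\kappa\le\min\{K,\Lambda\}/2$. Then $v_n$ satisfies Equation 4 with constants $K/2$ and $\Lambda/2$ for large $n$.

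**Removing products.** Every $v_n$ is computed by the same circuit of affine maps, tanh gates, and products. The circuit has bounded depth and $O(d^2)$ gates, and only its coefficients vary. As $\delta\to0$,

$$\frac{\tanh(\delta r)}\delta\to r,\qquad\frac{\tanh(1+\delta r)+\tanh(1-\delta r)-2\tanh1}{\delta^2\tanh''(1)}\to r^2$$

in $C^1$ on compact sets. Use the first limit to carry values between layers. Use the second, with polarization, to replace products. This gives fully connected tanh networks $g_\delta$ of one fixed depth and width $O(d^2)$. By the chain rule, $g_\delta\to v_n$ in $C^1$ on compact sets.

To preserve the global bounds, add an input layer that applies $r\mapsto M\tanh(r/M)$ to each coordinate of $(t,x)$. This layer maps $[0,1]\times\mathbb R^d$ into $[0,1]\times[-M,M]^d$. It is $1$-Lipschitz and does not increase $\|x\|$. For each $M$, a sufficiently small $\delta$ therefore gives a network satisfying Equation 4 on all of $\mathbb R^d$. It also satisfies Equation 17 with a larger $C_d$. These networks converge pointwise to $v_n$ when $M\to\infty$ and $\delta\to0$ sufficiently fast.

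**Proof of Theorem 3.** Apply Lemma 2 to both approximations. Equations 14 and 16 give, for every large $R$, a network in this architecture with

$$\eta_a(v)\le2C_1\omega R^{a-2}\lambda^{-d},\qquad W_2^2(\widehat\mu_v,\gamma)\ge c\,\omega R^2\lambda^{2h_d-d}.$$

The first bound is continuous in $R$ and tends to zero. For small $\varepsilon$, choose a large $R$ at which it equals $\varepsilon$. Then $R^2\asymp\log(1/\varepsilon)$ and

$$W_2^2(\widehat\mu_v,\gamma)\ge c\,\varepsilon R^{4+2\beta h_d-a}.$$

This proves Equation 7 for $a\le4+2\beta h_d$, and Equation 17 gives the global derivative bound. For larger $a$, use the constant field $c\sqrt\varepsilon\,e_1$ with a small $c$. It belongs to the architecture, has weighted loss at most $\varepsilon$, and has terminal error $c\sqrt\varepsilon$. □

## D ReLU Networks of Growing Size

*Proof of Theorem 4.* **Necessity.** The right side of Equation 6 is increasing at small loss. If a network with $n$ units has the stated properties, Proposition 1 and Theorem 2 give

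$$(2d\,4^n)^{h_d}\ge c\,[1+\log(1/\varepsilon)]^{(d-2h_d)/4}.$$

Since $2h_d<d$ for $d\ge2$, this forces $n\ge c'\log\log(1/\varepsilon)$ for small $\varepsilon$.

**Dyadic gathering.** Use the notation of Appendix C.1 with $\beta=1$ and $a=0$. Put

$$\delta_j=2^{-j},\qquad\tau_j=2^{-j/(d+1)},\qquad w_j=\frac{\delta_j}{\lambda\tau_j},\qquad F_j=\big(\delta_j\mathbb Z\cap(-1,0]\big)+[0,w_j].$$

Let $J$ be the largest integer with $\lambda\tau_J\ge2$. Then $J=O(\log R)$, the widths $w_j$ decrease, and $2w_j\le\delta_j$ for $j\le J$. Also $\operatorname{vol}(F_J)\ge1/4$ and $F_0=[0,1/\lambda]$. Define

$$\psi_j(r)=\operatorname{dist}(\min\{|r|,4\},\ \delta_j\mathbb Z).$$

For $j=J,\dots,1$, run one stage of length $\tau_j$ for each $k=1,\dots,d$. Let $s\in[0,1]$ be the elapsed fraction of the stage, and set $p(t)=(1+s)\delta_j$ on it. The field is $e_k(G)_+$, where

$$G=\lambda\Big[w_j-\psi_{j-1}(y_k-p(t))-\sum_{i\ne k}(\psi_j(y_i)-w_j)_+-\operatorname{dist}_1(y,[-1,1]^d)\Big].$$

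Suppose the coordinates other than $y_k$ lie in $F_j$. For $m\in2\delta_j\mathbb Z\cap(-1,0]$, both $y_k=m-(1-s)\delta_j$ and $y_k=m+w_j$ are solutions. The intervals $[m-\delta_j,m+w_j]$ cover $F_j$, and each is carried into $[m,m+w_j]\subset F_j\cap F_{j-1}$. Level $j$ therefore carries $F_j^d$ into $F_{j-1}^d$.

The speed is at most $\delta_j/\tau_j$. The support lies in $[-2,2]^d$ and has volume at most $C_d(w_j/\delta_j)^d$ at each time. Each stage thus costs at most

$$C_d\lambda^{-d}\delta_j^2\tau_j^{-d-1}=C_d\lambda^{-d}\delta_j,$$

which is summable in $j$.

**Acceleration.** For $i=1,\dots,q$, run a stage of length $i^{-2}$ with field $e_1(G)_+$, where

$$G=i^2-\lambda\operatorname{dist}_1\big(y,\ \{i-1+s\}\times[0,1/\lambda]^{d-1}\big).$$

The plate $y_1=i-1+s$ is a solution, so the gathered points end this stage with $y_1\ge i$. The cost is at most $3^di^{2d+2}e^{2-i}\lambda^{-d}$, which is summable in $i$.

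Follow each stage by an idle interval of the same length. The total time is at most $C_d$. Lemma 3 applies with $S=F_J^d$, whose volume is at least $4^{-d}$.

**Counting units.** Extend $p$ to a continuous piecewise linear function with $O_d(J)$ pieces. The recursion

$$\psi_{-3}(r)=\min\{|r|,4\},\qquad\psi_j=2^{-j-1}-|\psi_{j-1}-2^{-j-1}|$$

computes all $\psi_j(y_i)$ and $\psi_j(y_i-p(t))$ with $O_d(J)$ units. Each stage, including the last stage of Lemma 3, needs $O_d(1)$ further units.

For a stage with time interval $I$, replace $(G)_+$ by $(G-n\operatorname{dist}(t,I))_+$, and sum the resulting fields over all stages. Every $G$ is at most $\kappa R^2$, is $C_d\lambda$-Lipschitz in $y$, and is negative on $\{\|x\|\le R/2\}$ for large $R$. For large $n$, at most one summand is nonzero at each time. After the rescaling in Equation 13, the network therefore satisfies Equation 4 if $\kappa$ is small. It converges pointwise to the staged field as $n\to\infty$.

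Lemmas 2 and 3 now give a network with $O_d(\log R)$ units and

$$\eta(v)\le2C_1\omega R^{-2}\lambda^{-d},\qquad W_2^2(\widehat\mu_v,\gamma)\ge c\,\omega R^2.$$

Choose $R$ so that the first bound equals $\varepsilon$. Then $W_2^2\ge c\,\varepsilon R^{d+4}$ and $R^2\asymp\log(1/\varepsilon)$. The number of units is $O(\log\log(1/\varepsilon))$. □
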